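# The Price of Simple Paths in Minimizing the Expected Cost until Success on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a robot that moves on the obstacle-free square grid, with unit edge costs, until it finds a successful node. The start and all possible successes lie in a rectangular window with sides at most $n$. In this paper, we determine, up to constant factors, how much the robot can lose in expected cost by never revisiting a node. We first construct an instance with a single hidden target on which every simple path costs $\Omega(\log n)$ times the optimum. We then show that no distribution of successes is worse, provided that the robot may use an empty margin of width $O(\log n)$ around the window. For independent successes, which is the Min-Exp-Cost-Path problem of Muralidharan and Mostofi, we prove that the same margin reduces the loss to a constant factor. A second example shows that no margin of width $o(\log n)$ guarantees a constant factor.

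## I. Introduction

Consider a rover that searches open terrain for a sample, with a prior probability of success at each location. Muralidharan and Mostofi [1] posed the task of minimizing its expected travel until the first success, with independent successes, as the Min-Exp-Cost-Path problem. They proved it NP-hard and proposed three planners. All three search over *simple* paths, which never revisit a node. On a general graph this restriction can be costly, and [1] removes it by passing to the complete graph of shortest-path distances. Its experiments, however, run the planners directly on a grid, where log-linear learning was observed to give similar results in less time. This raises the question of how far the best simple path on a grid can be improved upon by allowing revisits.

The difficulty is topological. A simple path cannot cross its own trail, so it must leave gates open to every region that it will need later. A gate may contain the success that the robot is looking for.

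Related work does not face this difficulty. Van Ee and Sitters [2] studied the same objective as multi-target graph search. For independent successes, they proved NP-hardness on trees and gave a $(14.4+\epsilon)$-approximation in general metrics. Lyu et al. [3] gave exact and bounded-suboptimal search algorithms on complete metric graphs. The case of a single hidden target is the graph search, or weighted minimum latency, problem [4], [5]. In all of these works, the robot may pass through a location again. Spanning tree coverage [6] does produce simple paths on a grid, but it does not control when each node is reached. We know of no earlier bound on the loss from forbidding revisits on a grid under this objective.

**Statement of contribution:** We give matching bounds for the obstacle-free grid with unit costs and a window with sides at most $n$.

1. With a single hidden target, every simple path can cost $\Omega(\log n)$ times the optimum, even if it may use the whole plane.
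2. With an empty margin of logarithmic width, the loss is $O(\log n)$ for every joint distribution of successes.
3. With such a margin and independent successes, the loss is $O(1)$.
4. Logarithmic width is necessary for the constant bound, already when the window is a single row.

The proofs borrow several ideas. We use geometrically growing phases as in [4], a random dissection in the spirit of Arora [7], and the cycle splicing of [6]. Lemma 2 is a discrete relative of Jones' theorem [8] that a short curve is flat at most places and scales. The margin example uses the alternating pattern familiar from linear search [9].

The paper is organized as follows. Section II states the results, and Section III gives the two examples. Section IV develops two tools, which we apply to independent successes in Section V and to arbitrary distributions in Section VI.

## II. Problem Formulation

### A. Paths and Simple Paths

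The graph is $\mathbb Z^2$ with unit-cost edges between horizontal and vertical neighbors. Connectivity refers to these edges. Distances are measured in the $\ell_\infty$ norm, and $N_d(A)$ is the set of points within distance $d$ of $A$.

An instance consists of a rectangular *window* $\Omega$ with at most $n\ge2$ nodes on each side, a start $v_s\in\Omega$, and a random nonempty set $\Gamma\subseteq\Omega$ of successful nodes. The instance is *independent* if the events $v\in\Gamma$ are independent, with probabilities $p_v$. In that case some node has $p_v=1$, and we call it a *terminal*.

A path starts at $v_s$ and may revisit nodes. Let $\tau_P(v)$ be the number of steps before the path $P$ first reaches $v$, or $\infty$ if it never does. The expected cost until success is
$$C(P)=\mathbb E\min_{v\in\Gamma}\tau_P(v).$$
Let $\mathrm{OPT}$ be the infimum of $C$ over all paths. Projecting a path onto $\Omega$ does not increase its cost, so it suffices to consider paths in $\Omega$. Let $\mathrm{OPT}_b$ be the infimum over simple paths that stay in $N_b(\Omega)$. We call $b$ the *margin*, and we allow $b=\infty$.

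### B. Main Results

**Theorem 1.** There is a constant $c>0$ such that, for all large $n$, some instance with $|\Gamma|=1$ has $\mathrm{OPT}_\infty\ge c\log n\cdot\mathrm{OPT}$.

**Theorem 2.** For all integers $a\ge2$ and $b\ge0$, there is an independent instance whose window is a single row of $n=2a^{8b+5}+1$ nodes and which has $\mathrm{OPT}_b\ge (a/15)\,\mathrm{OPT}$.

**Theorem 3.** There is a constant $c$ such that every independent instance has $\mathrm{OPT}_b\le c\,\mathrm{OPT}$ for all $b\ge c\log n$.

**Theorem 4.** There is a constant $c$ with the following property. For every path $W$ in $\Omega$, there is a random simple path $P$ in $N_{c\log n}(\Omega)$ such that
$$\mathbb E\,\tau_P(v)\le c\log n\cdot\tau_W(v)\quad\text{for every node $v$ of $W$.}$$
Consequently, every instance has $\mathrm{OPT}_b\le c\log n\cdot\mathrm{OPT}$ for all $b\ge c\log n$.

The last assertion follows by conditioning on $\Gamma$ and taking $v$ to be the first successful node of $W$.

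**Remark 1.** Log-linear learning is shown in [1] to approach the best simple path to within $\epsilon$. By Theorem 3, on an independent instance padded with a logarithmic margin, no planner can improve on this limit by more than a constant factor, apart from the additive $\epsilon$. By Theorem 1, no planner restricted to simple paths has such a guarantee once independence is dropped.

## III. Lower Bounds

### A. A Single Hidden Target

We place meshes of different densities side by side. A simple path cannot fill all their tiles early, and each tile that it postpones forces it to postpone a mesh node.

*Proof of Theorem 1.* Let $q$ be the largest integer with $q(2^q+1)\le n$, so that $q=\Theta(\log n)$, and let $L=2^q$. The window consists of $q$ adjacent disjoint squares $B_0,\dots,B_{q-1}$ in a row, each with $L+1$ nodes per side. The start is the lower left corner of $B_0$.

The *mesh* of $B_i$ consists of every $(L/2^i)$-th row and column, including the boundary. It has at most $8\cdot2^iL$ nodes and divides $B_i$ into $4^i$ closed square *tiles*. Give each mesh node of $B_i$ weight $4^{-i}$, and give every other node of the window weight $1/(qL^2)$. The target is drawn with probability proportional to weight, so we may compare weighted sums of arrival times.

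For $i=0,\dots,q-1$ in turn, let the robot make a depth-first tour of the first $i+1$ meshes, and then let it tour the whole window. It reaches all of mesh $i$ by time $O(2^iL)$, and all nodes by time $O(qL^2)$. Its weighted sum is
$$\sum_{i<q}4^{-i}\,O(2^iL)^2+O(qL^2)=O(qL^2).$$

Now consider a simple path of finite cost. It visits every node of the window, and at least $qL^2/2$ of them at time $qL^2/2$ or later. Call a tile *late* if it contains such a node. A tile of $B_i$ has at most $4L^24^{-i}$ nodes, so the sum of $4^{-i}$ over late tiles is at least $q/8$.

The path starts outside the interior of every tile, and it cannot remain in one interior for $L^2$ steps. Hence each late tile has a boundary node that is first visited at time at least $(q/2-1)L^2$. This is a mesh node, and it belongs to at most four tiles. The weighted sum is therefore at least $(q/32)(q/2-1)L^2=\Omega(q^2L^2)$. ∎

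### B. A Narrow Margin

*Proof of Theorem 2.* Let $\beta=2b+1$ and $q=4\beta$. The window is the part $|x|\le a^{q+1}$ of the $x$-axis, and $v_s$ is the origin. The node $u_i=((-a)^i,0)$ has success probability $1-1/a$ for $1\le i\le q$, and $u_{q+1}$ is a terminal. All other probabilities are zero. Visiting $u_1,u_2,\dots$ in order costs at most $(q+1)(a+1)$.

Consider a simple path of finite cost in $N_b(\Omega)$, and let $\sigma_i$ be the first time at which $|x|=a^i$. Call $i\le q$ *punctual* if $u_i$ is visited before time $\sigma_{i+1}$. If $2l-1$ and $2l$ are both punctual, the path meets the column $x=0$ between times $\sigma_{2l-1}$ and $\sigma_{2l+1}$. This column has only $\beta$ available nodes. Hence at least $\beta$ of the $2\beta$ pairs contain an index that is not punctual.

For such an index $i$, the probability of no success is at least $a^{-(i-1)}$ throughout $[\sigma_i,\sigma_{i+1})$. This interval has length at least $a^i(a-1)$. The cost is thus at least $\beta a(a-1)$, and
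$$\frac{\beta a(a-1)}{(4\beta+1)(a+1)}\ge\frac a{15}.\qquad∎$$

## IV. Layers and Random Subdivisions

### A. From Layers to a Simple Path

Partition $\mathbb Z^2$ into $4\times4$ *blocks*, which again form a square grid. A *layering* is a sequence $U_0\subset\dots\subset U_K$ of finite sets of blocks such that

- $U_0$ contains the block of $v_s$,
- each $U_k$ is connected and has a connected complement, and
- $N_1(U_{k-1})\subseteq U_k$ for $k\ge1$.

**Lemma 1.** For every layering there is a simple path whose first $16|U_k|$ nodes are exactly the nodes of $U_k$, for each $k$.

*Proof.* See Appendix A. ∎

### B. A Random Subdivision with Doors

Let $R_0$ be a rectangle in a square grid, whose vertices we call *sites*. By symmetry, assume that its width is at least its height. Let $\{s\}=S_0\subseteq S_1\subseteq\cdots$ be connected subsets of $R_0$ with $|S_j|\le\lambda^j$. Here $\lambda\ge8$ is an absolute integer constant, fixed in the proof of Lemma 3.

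We split $R_0$ recursively into rectangles, called *boxes*, down to single sites. The *size* $r(Q)$ of a box is the number of sites on its longer side. A box of size at least 2 is split by a *wall* between two consecutive columns if its width is at least its height, and between two consecutive rows otherwise. We describe vertical walls throughout, as the other case is symmetric.

Each wall receives one *door*, which is an edge across it, and each door has a *label*. A *port* of $Q$ is an endpoint in $Q$ of the door of a proper ancestor, and it carries that door's label. A box has at most four ports, one per side. We process $Q$ after its ancestors, as follows.

1. **The wall.** If $r=r(Q)<200$, use a central position. Otherwise, call a position *admissible* if it leaves at least $r/3$ columns on each side and its horizontal distance from $s$ and from each port is at least $r/100$. There are at least $(r/3-1)-5(r/50+1)\ge r/5$ such positions. We may discard up to half of them, by any rule that depends only on the choices made at proper ancestors. The wall is uniform among the rest, using fresh randomness.
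2. **The label.** This is the least $j$ such that each child meets $S_j$ or contains a port of $Q$ with label at most $j$. It is $\infty$ if there is no such $j$.
3. **The door.** If the label $j$ is finite and some edge across the wall has both ends in $S_j$, use the first such edge in a fixed order. Otherwise use the *default* door, which lies in the bottom row of $Q$ (in the left column, for a horizontal wall).

The following properties will be used repeatedly.

**(P1)** Given the choices made at all boxes not contained in $Q$, each position of the wall of $Q$ has probability at most $200/r(Q)$.

**(P2)** A child of $Q$ has size at least $r(Q)/3$, and a grandchild has size at most $2r(Q)/3$. Hence a chain of nested boxes has at most four members with sizes in any interval $[\rho,2\rho]$. Its sizes sum to a constant times the largest at most.

**(P3)** By induction, every box has aspect ratio at most 3, or has the full height of $R_0$ and is at least as wide as it is high. Hence disjoint sub-boxes of $Q$ that meet the bottom row or left column of $Q$ have total size $O(r(Q))$.

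Let $t(Q)$ be the least $j$ such that $Q$ meets $S_j$ or has a port with label at most $j$, and let it be $\infty$ if there is none. We call $Q$ *$j$-active* if $t(Q)\le j$. If $Q$ has children $Q'$ and $Q''$, then $t(Q)=\min\{t(Q'),t(Q'')\}$, and the label of its door is $\max\{t(Q'),t(Q'')\}$. Let $X_j\supseteq S_j$ be the set of $j$-active single sites. Induction from the leaves gives one more property.

**(P4)** The doors form a spanning tree $T$ of $R_0$. Every box induces a subtree of $T$, and so does every $X_j$.

We next show that $X_j$ is not much larger than $S_j$. Call a box *broken* for $S$ if both children meet $S$, but no edge across its wall has both ends in $S$.

**Lemma 2.** For every fixed connected set $S\subseteq R_0$, the expected total size of the boxes broken for $S$ is $O(|S|)$.

*Proof.* See Appendix B. ∎

**Lemma 3.** There are random variables $Y_j$ with $\mathbb EY_j=O(\lambda^j)$ such that every family of disjoint $j$-active boxes that miss $S_j$ has total size $O(Y_j)$. In particular, $\mathbb E|X_j|=O(\lambda^j)$.

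*Proof.* See Appendix C. ∎

## V. Independent Successes

In this section, we prove Theorem 3. We first spread the success probabilities so that each phase carries bounded weight. We then build a layering that misses only a bounded total weight at any time.

### A. Spreading the Hazard

We may assume $p_{v_s}=0$, since $1-p_{v_s}$ is a common factor of all costs. Fix a path $W$ in $\Omega$ of finite cost. The sites of this section are blocks, and $S_j$ is the set of blocks containing the first $\lambda^j$ entries of $W$, or all entries if there are fewer.

The *hazard* $\eta(A)$ of a set of blocks is the sum of $-\ln(1-p_v)$ over its nodes. Thus $e^{-\eta(A)}$ is the probability that $A$ contains no success. The cost $C(W)$ is the sum over $\ell\ge1$ of the probability that the first $\ell$ entries of $W$ fail. Therefore $C(W)\ge1$ and
$$\sum_{j\ge0}\lambda^je^{-\eta(S_j)}\le2C(W).$$

Let $\theta=\ln(2\lambda)$, $M_{-1}=0$ and $M_k=\min\{M_{k-1}+\theta,\eta(S_k)\}$. Then
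$$\lambda^ke^{-M_k}\le\tfrac12\lambda^{k-1}e^{-M_{k-1}}+\lambda^ke^{-\eta(S_k)},$$
and summing gives
$$\sum_{k\ge0}\lambda^ke^{-M_k}\le5C(W).\tag{1}$$
Since $M_j\le\eta(S_j)$, we can successively choose measures $\nu_j$ on $S_j$, of mass $M_j-M_{j-1}\le\theta$, with $\sum_j\nu_j\le\eta$.

### B. Rooms and Passages

Let $m(Q)=1+\lfloor\log_2r(Q)\rfloor$. Take $R_0$ to be the rectangle of blocks meeting $\Omega$, enlarged on each side by $x$ blocks, where $1000\,m(R_0)\le x=O(\log n)$.

Let $m^*(Q)$ be the largest value of $m(A)$, where $A$ ranges over $Q$ and the ancestors whose walls contain a side of $Q$. We also include $A=R_0$ if $Q$ touches the boundary of $R_0$. A box is *large* if it and all its ancestors satisfy $r\ge1000\,m^*$. In particular, $R_0$ is large. A *room* is a child of a large box that is not itself large. The rooms partition $R_0$.

The *strip* of a large box $Q$ consists of its $m(Q)$ columns on each side of the wall. The *core* of $R_0$ is $R_0$ minus a frame of width $m(R_0)$. Removing the strip from the core of a large box leaves two nonempty rectangles, which are the cores of its children. Thus a core is obtained from its box by removing bands of width at most $m^*(Q)$ along the sides. The site $s$ lies in the core of its room, because walls are admissible.

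For a large box $Q$, define
$$\nu^Q=\sum_{t(Q)\le j<t(Q)+m(Q)}\nu_j .$$
We discard the half of the admissible positions (rounded down) whose strips have the largest $\nu^Q$-mass. A site belongs to at most $2m(Q)$ candidate strips, so the chosen wall satisfies
$$\nu^Q(\operatorname{strip}Q)\le\frac{20\,m(Q)}{r(Q)}\,\nu^Q(Q).\tag{2}$$

We next bound the size of the room $Q$ containing a fixed site $v\in S_j$. This room has $r(Q)<1000\,m^*(Q)\le x$, so it does not touch the boundary of $R_0$. Either $r(Q)=O(1)$, or there is a proper ancestor $A$ such that $r(Q)<1000\,m(A)$ and $v$ is within $1000\,m(A)$ of the wall of $A$. By (P1) and (P2),
$$\mathbb E\,r(Q)^2\le O(1)+\mathbb E\sum_{A\ni v}O\!\left(\frac{m(A)^3}{r(A)}\right)=O(1).\tag{3}$$

Let $z$ be an endpoint of the door of a large box $A$. Let $z^*$ be the coordinatewise nearest site to $z$ in the core of the child containing $z$. The two sites $z^*$ of a door lie in one row, and the segment between them is the *passage* of $A$. Its part in either child is a *half-passage*.

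Suppose that $z$ is a port of a large box $Q$ and that $z^*$ lies in the core of $Q$. Then the half-passage is within $m^*(Q)\le r(Q)/1000$ of $z$, whereas the wall of $Q$ is at least $r(Q)/100$ from $z$. So the half-passage avoids the strip of $Q$, and $z^*$ lies in the core of the child containing $z$. By induction, the half-passage lies in the room containing $z$, ends in the core of that room, and avoids all intermediate strips.

The *comb* of a room consists of the bottom row of its core and the columns of its core through the at most four sites $z^*$ of its ports.

### C. The Layering

A room or large box $Q$ is *expired* at stage $k$ if $t(Q)+m(Q)\le k$. Let $V_k$ be the union of

- the combs of the $k$-active rooms,
- the passages whose doors have label at most $k$, and
- the cores of the expired boxes and of the rooms that meet $S_k$.

The sets $V_k$ increase with $k$ and contain $s$. They are connected, since the passages link the $k$-active rooms as in (P4). For $0\le k\le K=m(R_0)$, let
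$$Z_k=\bigcup_{i\le k}N_{k-i}(V_i),$$
and let $U_k$ be $Z_k$ together with the finite components of its complement.

The set $Z_k$ is connected and $N_1(Z_{k-1})\subseteq Z_k$. A site within distance 1 of a finite component of the complement of $Z_{k-1}$ lies in that component or in $N_1(Z_{k-1})$. Hence $(U_k)$ is a layering. Each $V_i$ lies in the core of $R_0$, so $U_K\subseteq R_0$. Moreover, $R_0$ is expired at stage $K$, so $U_K$ covers $\Omega$.

The next lemma shows that the layers do not enclose too much area.

**Lemma 4.** $\mathbb E|U_k|=O(\lambda^k)$.

*Proof.* Call a room or large box *exposed* if none of its proper ancestors is expired at stage $k$. For an exposed $Q$ and $i\le k$, the set $V_i\cap Q$ consists of pieces belonging to $Q$ or its descendants, and of half-passages at ports with label at most $i$. In particular, it is empty for $i<t(Q)$. We claim that
$$Z_k\cap Q=Q\cap\bigcup_{t(Q)\le i\le k}N_{k-i}(V_i\cap Q).\tag{4}$$

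This holds for $R_0$. Suppose that it holds for an exposed, large, unexpired box $Q$. All radii in (4) are less than $m(Q)$, and $V_i$ meets the strip of $Q$ only in the passage of $Q$. Hence only the neighborhood of this passage can reach the two columns next to the wall. That neighborhood meets each child in the neighborhood of the corresponding half-passage. This proves (4) for the children. It also shows that each of the two columns meets $Z_k$ in an interval, possibly empty.

Say that a site *escapes* $Q$ if it is joined to the boundary of $Q$ within $Q\setminus Z_k$. A site that escapes a child of the box above also escapes the box itself. Indeed, if it arrives next to the wall, it can follow that column away from the interval. A site that escapes $R_0$ is not in $U_k$.

The exposed boxes that are rooms or are expired partition $R_0$. It therefore suffices to count the sites that do not escape these boxes. A box with $t(Q)>k$ contributes none, by (4). There are three other cases.

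1. *Expired boxes.* Those with $t(Q)=j$ have size less than $2^{k-j}$, and there are at most $|X_j|$ of them.
2. *Rooms meeting $S_k$.* By (3), their expected total area is $O(\lambda^k)$.
3. *Other rooms.* Let $t(Q)=j\le k$ and $d=k-j$. By (4), $Z_k\cap Q$ lies within distance $d$ of the comb and the half-passages. Mark the at most 12 lines that contain a side of the core, a column of the comb, or a half-passage. A site farther than $d$ from all marked lines escapes in a straight line. It moves up if it is in the core, vertically away from the core if it is above or below the core's rows, and horizontally away otherwise. So $Q$ contributes $O((d+1)r(Q))$ sites. By Lemma 3, these rooms contribute $O((k-j+1)Y_j)$ in total for each $j$.

Since $\lambda\ge8$, we obtain $\mathbb E|U_k|\le O(\lambda^k)+\sum_{j\le k}O(\lambda^j4^{k-j})=O(\lambda^k)$. ∎

We next show that the gates withhold only a bounded amount of hazard.

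**Lemma 5.** For every outcome of the subdivision, $\eta(U_k)\ge M_k-O(1)$.

*Proof.* Let $j\le k$ and $v\in S_j\setminus V_k$. Then $v$ is in the core of $R_0$ but not in the core of its room. Let $Q$ be the lowest box whose core contains $v$. This box is large and unexpired, and $v$ is in its strip. Hence
$$t(Q)\le j\le k<t(Q)+m(Q).$$
Thus $\sum_{j\le k}\nu_j(S_j\setminus U_k)$ is at most the sum of $\nu^Q(\operatorname{strip}Q)$ over large boxes with $t(Q)\le k<t(Q)+m(Q)$.

Consider those boxes with $m(Q)=m$. Each site lies in at most four of them, and each has $\nu^Q\le\sum_{|j-k|<m}\nu_j$, a measure of mass at most $2m\theta$. By (2), they contribute at most $320\,\theta\,m^22^{-m}$. The sum over $m$ is bounded, and $\sum_{j\le k}\nu_j$ has mass $M_k$. ∎

*Proof of Theorem 3.* Let $P$ be the simple path given by Lemma 1. It stays within $O(\log n)$ of $\Omega$ and reaches a terminal. Moreover,
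$$C(P)\le16|U_0|+\sum_{k<K}16|U_{k+1}|\,e^{-\eta(U_k)}.$$
By Lemmas 4 and 5 and (1), the expectation of the right side is $O(C(W))$. Some outcome attains this bound. ∎

## VI. Arbitrary Distributions

In this section, we prove Theorem 4. We can now afford to thicken the path by a logarithmic factor, which leaves space for all the layers. The task is to close each gate early enough on average.

### A. The Area behind a Gate

Let $J=\lceil2\log_2(n+4)\rceil$, $K=2J$ and $w=10K+1$. Group the blocks into $w\times w$ *cells*, with the block of $v_s$ at the center of a cell $s$. The sites of this section are cells. Let $R_0$ be the rectangle of cells meeting $\Omega$, enlarged by two on each side. Then $|R_0|\le2^J$.

We list cells as follows, starting with $s$. Whenever $W$ is in a cell, append the unlisted cells of the $5\times5$ square around it, each adjacent to an earlier one. After $\tau$ steps, the list has $O(1+\tau/w)$ entries. Let $S_j$ be its first $\lambda^j$ entries, or all of them if there are fewer. Run the subdivision without discarding any positions.

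For an edge $e$ of $R_0$, let $Q_e$ be the box whose wall it crosses. If $e\notin T$, let $D(e)$ be the set of sites on or inside the cycle that $e$ closes in $T$. By (P4), $D(e)\subseteq Q_e$. Define
$$H_{j,r}=X_j\cup\bigcup\{D(e):\ e\notin T\text{ has both ends in }S_j,\ r(Q_e)\le r\}.$$
These cycles lie in $X_j$. The route in $T$ from an enclosed site to $s$ stays inside its cycle until it meets $X_j$. Hence $H_{j,r}$ induces a subtree of $T$ containing $s$.

**Lemma 6.** If $e$ has both ends in $S_j$, then $\mathbb E|H_{j,r(Q_e)}|=O(\lambda^j)$.

*Proof.* Let $G_\rho(X)$ count the sites that lie on a horizontal segment of at most $\rho$ sites with both ends in $X$. Then $|H_{j,r}|\le G_\rho(X_j)$ whenever $r\le\rho$. Below, $\rho$ ranges over powers of two.

There are at most $|X|$ gaps between consecutive sites of $X$ in a row, and a gap of length $g$ is counted only when $\rho>g$. Therefore
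$$\sum_\rho G_\rho(X)/\rho\le4|X|.\tag{5}$$
Also, for a box $Q$ of size at most $\rho$,
$$G_\rho(X\setminus Q)\le G_\rho(X)\le G_\rho(X\setminus Q)+3\rho^2.$$

Fix $\rho$ and $a\le4$. Let $Q$ be the $a$-th box containing both ends of $e$ whose size is in $(\rho/2,\rho]$, if it exists. The set $X_j\setminus Q$ is determined by choices at boxes not contained in $Q$. Thus (P1) gives
$$\mathbb E\big[|H_{j,r(Q_e)}|\,\mathbf 1_{\{Q=Q_e\}}\big]\le\frac{400}{\rho}\big(\mathbb E\,G_\rho(X_j)+3\rho^2\big).$$
The wall of $Q_e$ passes within $\lambda^j$ of $s$, so admissibility gives $r(Q_e)\le200\lambda^j$. Summing over $a$ and over $\rho\le400\lambda^j$, and using (5) and Lemma 3, proves the claim. ∎

### B. The Layering

Let $Q^0$ be the smallest box containing the $5\times5$ square around $s$. Its wall passes within distance 2 of $s$, so $r(Q^0)\le200$. For $0\le k\le K$, let $F_k$ be the union of

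- the box $Q^0$,
- the sets $X_j$ with $j\le J$ and $|X_j|\le2^k$, and
- the sets $H_{j,r}$ with $j\le J$ and $(J+1)|H_{j,r}|\le2^k$.

The set $F_k$ induces a subtree of $T$. The $X_j$ are nested, as are the $H_{j,r}$ for fixed $j$, so $|F_k|=O(2^k)$.

The *height* $h(x)$ of a cell is the least $k$ with $x\in F_k$. It is $K+1$ if there is no such $k$, and in particular outside $R_0$. For an edge $e\notin T$ of $R_0$, its *fence* consists of the $2w$ blocks that line the common side of its two cells. The height $h(e)$ of the fence is the largest height in $D(e)$.

For cells $x$ and edges $e\notin T$ within $S_j$, where $j\le J$, these heights are at most $K$, and
$$2^{h(x)}\le2|X_j|,\qquad 2^{h(e)}\le2(J+1)|H_{j,r(Q_e)}|.\tag{6}$$
For a block $y$, define
$$\phi(y)=\max_\sigma\big(h(\sigma)-\operatorname{dist}(y,\sigma)\big),$$
where $\sigma$ ranges over cells and fences and the distance is measured in blocks. Note that $\phi\ge0$. Let $U_k=\{y:\phi(y)\le k\}$.

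**Lemma 7.** For $0\le k\le K$, the set $U_k$ and its complement are connected, and $|U_k|=O(w^22^k)$. For $k\ge1$, we also have $N_1(U_{k-1})\subseteq U_k$.

*Proof.* The last claim holds because $\phi$ is 1-Lipschitz. The size bound holds because $U_k$ lies in the cells of $F_k$. The complement of $U_k$ is the union of the rectangles $N_{h(\sigma)-k-1}(\sigma)$ with $h(\sigma)>k$.

By planar duality, the fences form a spanning tree on the corners of cells, with the boundary of $R_0$ contracted to its root. Let $e$ be the fence that leaves an interior corner toward the root. Its cycle encloses that corner. So $D(e)$ contains the four cells at the corner, as well as $D(e')$ for every other fence $e'$ there. Hence the fence of $e$ is at least as high as each of these cells and fences, and it overlaps or is adjacent to each. It follows that every cell or fence of height above $k$ is joined to the outside of $R_0$ through fences of height above $k$. This shows that the complement is connected.

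Now take a cell of $F_k$. Each removed rectangle that meets it does so in a full band along one side or in a rectangle at one corner. In either case the depth is at most $K+1<w/4$. So every remaining block reaches the center of the cell within $U_k$, by moving first horizontally and then vertically.

A band along a side can only come from the cell across that side or from a fence on it. Thus, if a door joins two cells of $F_k$, the segment between their centers lies in $U_k$. Since $F_k$ induces a subtree, $U_k$ is connected. ∎

*Proof of Theorem 4.* Independently of the subdivision, choose $u$ uniformly from $\{-(w-1)/2,\dots,(w-1)/2\}^2$. If a block $y$ lies in the cell $x$, then $y+u$ lies in the $3\times3$ square around $x$. On that square, $\phi$ depends only on the cells of the $5\times5$ square around $x$ and on the fences between them.

For $x=s$, all these heights are zero, since the $5\times5$ square lies in $Q^0$. The shifted block of $v_s$ stays in $s$, so $U_0-u$ contains all blocks within distance $w$ of the block of $v_s$. The squares of radii $0,\dots,w-1$ around that block, followed by $U_0-u,\dots,U_K-u$, therefore form a layering. Let $P$ be its simple path, which stays within $O(w)$ of $\Omega$.

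Let $v\ne v_s$ be a node of $W$, with block $y$, and put $\tau=\tau_W(v)$. If $\tau<w$, then $\tau_P(v)\le16(2\tau+1)^2=O(w\tau)$.

Otherwise, the $5\times5$ square around the cell of $v$ lies in some $S_j$ with $j\le J$ and $\lambda^j=O(\tau/w)$. In particular, $\phi(y+u)\le K$. For each fence $\sigma$, averaging over the coordinate of $u$ perpendicular to it gives
$$\mathbb E_u\,2^{-\operatorname{dist}(y+u,\sigma)}\le4/w.$$
Bound the maximum defining $2^{\phi(y+u)}$ by a sum over the 25 cells and at most 40 fences. Then (6) and Lemmas 3 and 6 give
$$\mathbb E\,2^{\phi(y+u)}=O\big(\lambda^j(1+J/w)\big)=O(\lambda^j).$$
By Lemmas 1 and 7, $\mathbb E\,\tau_P(v)=O(w^2\lambda^j)=O(w\tau)$. Since $w=O(\log n)$, the theorem follows. ∎

## VII. Conclusions and Future Work

In this paper, we considered the loss from forbidding revisits on an obstacle-free grid with unit costs. With a logarithmic empty margin, the worst-case loss is $\Theta(1)$ for independent successes and $\Theta(\log n)$ for arbitrary ones. The logarithmic loss already occurs with a single target, and the constant bound fails for rectangular windows if the margin is $o(\log n)$.

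Our constants are large, and we have not tried to optimize them. The upper bounds also do not cover a square grid with positive probabilities on its border and no margin, which is the setting of the rover experiments in [1]. It remains open whether the loss for independent successes is bounded in that case.

## Appendix

### A. Proof of Lemma 1

We use two known facts.

- If a finite set $U\subset\mathbb Z^2$ and its complement are both connected, then $N_1(U)\setminus U$ is connected ([10, Lemma 2.23]; see also [11]).
- Any two nodes of opposite parity in a $4\times4$ grid are the ends of a Hamiltonian path of that grid [12].

Let $A_0=U_0$ and $A_k=U_k\setminus U_{k-1}$. For $k\ge1$, the layer $A_k$ contains the connected set $N_1(U_{k-1})\setminus U_{k-1}$. Any route in $U_k$ from $A_k$ to $U_{k-1}$ meets this set before leaving $A_k$, so $A_k$ is connected. Also, for $k<K$, a block of $U_k$ adjacent to its complement lies in $A_k$ and is adjacent to $A_{k+1}$. It thus suffices to traverse all nodes of $A_k$, from a given node to a given side of a given block.

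Choose a simple route of blocks in $A_k$ from the first block to the last. Traverse each by a Hamiltonian path that ends on the side through which the route leaves. This is possible because each side has nodes of both parities.

A Hamiltonian path of a block uses an edge along each of its sides. Indeed, some node of the side is not an end of the path, and that node has only one neighbor in the block off the side.

Now add the remaining blocks of $A_k$ one at a time, each adjacent to a block already traversed. Replace an edge along the facing side of the old block by a detour through a Hamiltonian path of the new block. Such an edge is still present, because it is removed only when the block across that side is added. ∎

### B. Proof of Lemma 2

A *cut rectangle* is a subrectangle of $R_0$ together with a wall across it. The definition of broken applies to any cut rectangle. Let $r$ be its size, and let $d$ be the number of its sides not on the boundary of $R_0$. If it is broken, then $d\ge1$, because $S$ is connected. We first prove the deterministic inequality
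$$\sum_{\text{broken cut rectangles}}r^{-d}=O(|S|).\tag{7}$$

Select each line between consecutive rows or columns of $R_0$ independently with probability $\rho$. The selected lines divide $R_0$ into tiles. Let $I$ be the number of tiles meeting $S$, and let $f(\rho)=\mathbb EI-1$. This is a polynomial with $f(0)=0$, $f'(0)\ge0$ and $f(1)=|S|-1$.

Deleting one selected line decreases $I$ by the number of pairs of tiles that are adjacent across it and both meet $S$. Differentiating the product measure therefore shows that $\rho f'(\rho)$ is the expected number of adjacent pairs of tiles that both meet $S$. Since $S$ is connected, at least $I-1$ of these pairs are joined by an edge with both ends in $S$. The other pairs form broken cut rectangles.

A given cut rectangle appears as a pair of tiles with probability at least $\rho^{d+1}(1-\rho)^{2r}$. Hence
$$\sum_{\text{broken}}\rho^{d+1}(1-\rho)^{2r}\le\rho f'(\rho)-f(\rho)=\rho^2\left(\frac{f(\rho)}{\rho}\right)'.$$
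Divide by $\rho^2$ and integrate over $(0,1)$. The right side gives at most $|S|$. Each term on the left gives $\Omega(r^{-d})$, already from $\rho\le1/(2r)$. This proves (7).

We next bound the probability that a given cut rectangle occurs in the subdivision. Follow the chain of boxes that contain it. Each of $d+1$ specified lines must be the wall of a different box of this chain.

Identify a box of the chain by the integer $i\ge0$ with its size in $[2^ir,2^{i+1}r)$, and by its rank among the at most four such boxes. Both are known before its wall is drawn. Apply (P1) successively, and sum over all assignments of the lines to these identifiers. The probability is at most
$$\Big(\sum_{i\ge0}\frac{4\cdot200}{2^ir}\Big)^{d+1}=O(r^{-d-1}).$$
Multiplying by $r$ and using (7) completes the proof. ∎

### C. Proof of Lemma 3

Let $\mathcal R_j$ be the family of maximal boxes missing $S_j$ that are also $j$-active. Let $Y_j$ be their total size, with $Y_{-1}=0$. Every $j$-active box missing $S_j$ lies in a member of $\mathcal R_j$.

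*Step 1: disjoint $j$-active boxes inside $R\in\mathcal R_j$ have total size $O(r(R))$.*

Call a box inside $R$ *principal* if it contains a port of $R$ with label at most $j$. The principal boxes form at most four chains, so their total size is $O(r(R))$. Let $\Lambda$ be the union of their bottom rows and left columns. It contains these ports, since single sites are boxes.

We show by induction down the subdivision that, for every box $Q\subseteq R$, a door of $Q$ with label at most $j$ lies in $\Lambda$. Such a door is a default door, because $R$ misses $S_j$. The claim is thus immediate if $Q$ is principal.

Otherwise, every principal box meeting $Q$ contains $Q$. Therefore, if $\Lambda$ contains a site of $Q$ outside its left column, it contains the whole bottom row of $Q$. The right child contains a port of $Q$ with label at most $j$, and this port lies in $\Lambda$ by induction. So the bottom row, and with it the door, lies in $\Lambda$.

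Every $j$-active box inside $R$ has a port with label at most $j$, and hence meets $\Lambda$. It is either principal, or it lies in a principal box and meets that box's bottom row or left column. Step 1 now follows from (P3).

*Step 2: a recursion for $Y_j$.*

The $(j-1)$-active members of $\mathcal R_j$ miss $S_{j-1}$. By Step 1, their total size is $O(Y_{j-1})$.

Any other member $R$ has $t(R)=j$. Let $Q$ be its highest ancestor whose door has label $j$ and an endpoint in $R$. This endpoint is not in $S_j$, so the door is a default door, and no edge across the wall has both ends in $S_j$. Also, $Q$ meets $S_j$, by the maximality of $R$. There are two cases.

- If $Q$ is broken for $S_j$, assign $R$ to $Q$. At most two boxes are assigned to $Q$, one for each endpoint of its door.
- Otherwise, exactly one child $R'$ of $Q$ misses $S_j$, and $R'\in\mathcal R_j$. By the definition of the label, $R'$ contains a port of $Q$ with label at most $j$. Thus $R'\ne R$, by the choice of $Q$, and $R$ lies strictly inside the other child. Call $R$ the *successor* of $R'$. The door of $Q$ determines $R$, so $R'$ has at most one successor.

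The parent of a successor lies strictly inside the parent of its predecessor. Hence $\mathcal R_j$ splits into sequences of successors, each starting at a $(j-1)$-active box or at a box assigned to a broken box. By (P2), the total size of a sequence is at most a constant times the size of its first member.

Let $B_j$ be the total size of the boxes broken for $S_j$. We have shown that
$$Y_j\le c_1(Y_{j-1}+B_j),$$
where $c_1$ is an absolute constant that does not depend on $\lambda$. Fix an integer $\lambda\ge\max\{8,2c_1\}$. Lemma 2 gives $\mathbb EB_j=O(\lambda^j)$, so $\mathbb EY_j=O(\lambda^j)$.

Step 1 gives the assertion about disjoint families. Applying it to the single sites of $X_j\setminus S_j$ gives $\mathbb E|X_j|=O(\lambda^j)$. ∎
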